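\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\ga}{\bm{\gamma}}
\newcommand{\ro}{\bm{\rho}}
\newcommand{\ps}{\bm{\psi}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Ga}{\bm{\Gamma}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\toP}{\overset{\Pp}{\longrightarrow}}

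\begin{document}
\title{Asymptotic efficiency of feasible generalized least squares with a nearly linear number of lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feasible generalized least squares (FGLS) estimates the error covariance matrix of a time series regression from $p$ residual autocovariances. Standard efficiency proofs need $p=o(T^{1/2})$, where $T$ is the sample size. We study Yule--Walker and lag-window FGLS simultaneously over all $p\le P$, where $P\to\infty$ and $P(\log T)^{12}=o(T)$. The errors have a positive spectral density and satisfy Hannan's conditions: they are an absolutely summable filter of martingale differences with constant conditional variance and uniformly integrable squares. With least squares residuals, we prove that time-domain FGLS is asymptotically equivalent to the best linear unbiased estimator, for every design with at most $d$ regressors and every diverging data-driven order $p\le P$, if and only if $Pd=o(T)$. If also the leverages vanish, then the time and frequency-domain estimators are equivalent and asymptotically normal.
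\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}
Y_t=\mathbf{x}_t^\top\be+U_t,\qquad t\in[T]=\{1,\dots,T\},
\end{equation}
or $\mathbf{y}=\X\be+\bu$, with a non-stochastic design $\X\in\mathbb{R}^{T\times d}$ of rank $d$. Both $\X$ and $d$ may change arbitrarily with $T$. The errors have mean zero, autocovariances $\gamma_h$, and spectral density function (SDF) $f(\omega)=\sum_h\gamma_he^{\iota h\omega}$. Here $\iota^2=-1$, and we omit the customary factor $1/2\pi$.

For an even continuous function $g$, let $\La(g)$ be the $T\times T$ Toeplitz matrix of its Fourier coefficients, so that $\Si=\La(f)$ is the covariance matrix of $\bu$. A positive working SDF $g$ defines the time-domain generalized least squares (GLS) estimator
\begin{equation}
\tilde{\be}(g)=\left(\X^\top\La(g)^{-1}\X\right)^{-1}\X^\top\La(g)^{-1}\mathbf{y}.
\end{equation}
The frequency-domain estimator $\bar{\be}(g)$ uses instead the circulant matrix $\La^\circ(g)$ with eigenvalues $g(2\pi j/T)$, $j\in[T]$. The best linear unbiased estimator (BLUE) is $\tilde{\be}(f)$.

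For fixed $g$, and designs that satisfy the Grenander conditions, \citet{Hannan1973} obtained the asymptotic normality of $\bar{\be}(g)$ from the following assumptions, in which $\mathcal{F}_t$ is generated by $\{E_n\}_{n\le t}$.
\begin{description}
\item[{[Hann1]}] $U_t=\sum_{i\in\mathbb{Z}}\theta_iE_{t-i}$, where $\sum_i|\theta_i|<\infty$, $\E(E_t|\mathcal{F}_{t-1})=0$, and $\E(E_t^2|\mathcal{F}_{t-1})=\sigma^2$.
\item[{[Hann2]}] The family $\{E_t^2\}_{t\in\mathbb{Z}}$ is uniformly integrable.
\end{description}
Extending \citet{Amemiya1973}, \citet{Nguyen2019} proved the time-domain counterpart for independent $E_t$ and positive $f$, under a summability condition on the Fourier coefficients of $g$. That paper also treats an estimated $g$, when $g$ is autoregressive (AR) of fixed order.

A fixed order does not give efficiency in general. To approach the BLUE without a model for $f$, the order must grow, and in practice it is selected from the data. Given residuals $\hat{\bu}=(\hat U_t)$, put $\hat\gamma_h=T^{-1}\sum_{t=1}^{T-h}\hat U_t\hat U_{t+h}$. We consider two standard rules $\Phi_p$ that turn a sequence $\mathbf{c}=(c_0,c_1,\dots)$ into an SDF. Write $\Ga_p(\mathbf{c})=(c_{|i-j|})_{0\le i,j\le p}$ and $\mathbf{e}_0=(1,0,\dots,0)^\top$.
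\begin{description}
\item[{[AR]}] With $\bv=\Ga_p(\mathbf{c})^{-1}\mathbf{e}_0$ and $v(z)=\sum_{i=0}^pv_iz^i$, let
\[
\Phi_p(\mathbf{c})(\omega)=\frac{v_0}{v(e^{\iota\omega})v(e^{-\iota\omega})}.
\]
This is the SDF of the Yule--Walker autoregression of order $p$.
\item[{[LW]}] Let $\kappa$ be even, continuous, positive definite, and non-increasing on $[0,\infty)$, with $\kappa(0)=1$ and $\kappa=0$ outside $(-1,1)$. The Bartlett and Parzen windows are examples. Let
\[
\Phi_p(\mathbf{c})(\omega)=\sum_{|h|\le p}\kappa\left(\frac{h}{p+1}\right)c_{|h|}e^{\iota h\omega}.
\]
\end{description}
Set $f_p=\Phi_p(\ga)$ and $\hat f_p=\Phi_p(\hat{\ga})$. The feasible GLS (FGLS) estimators are $\tilde{\be}(\hat f_p)$ and $\bar{\be}(\hat f_p)$. How many lags can they use without losing efficiency?

We answer this under [Hann1], [Hann2], and $f>0$, for maximal orders $P\to\infty$ with $P(\log T)^{12}=o(T)$. With ordinary least squares (OLS) residuals, the condition
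\begin{equation}
Pd/T\to0\label{eq:threshold}
\end{equation}
is necessary and sufficient for time-domain FGLS to match the BLUE over all such errors, all designs with at most $d$ columns, all linear contrasts, and all diverging data-driven orders $\hat p\le P$ (Corollary \ref{cor:iff}). If $d/(\log T)^{12}\to\infty$, the logarithmic restriction on $P$ can be dropped. When (\ref{eq:threshold}) holds and the leverages vanish, the frequency-domain estimator also matches the BLUE, and both studentized estimators are asymptotically normal (Theorem \ref{thm:eff}). No moment beyond the second is used.

We now relate this to earlier work. Efficient estimation with a nonparametric SDF goes back to \citet{Hannan1963} in the frequency domain, and to \citet{Amemiya1973}, with a slowly growing AR order, in the time domain. \citet{Robinson1991} allowed data-dependent bandwidths in the frequency domain, and \citet{XiaoPhillips1998} derived higher-order expansions. \citet{Kapetanios2016} studied AR sieves with stochastic regressors and other types of dependence.

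For the related banded Cholesky estimator of $\Si^{-1}$, \citet[Thm.~3]{Cheng2015} assume $p^2d=o(T)$, with $d\asymp T^{1/4}$ and at least four conditional moments. \citet{Ing2016} allow long memory, with $p=o(T^{1/2})$ at most. \citet{Lin2020} prove the equivalence of feasible and infeasible GLS in cointegrating regressions when $p^3=o(T)$. All efficiency theorems for general regressors that we know of require $p=o(T^{1/2})$, or more.

The square root is a natural barrier, because $\sum_{h\le p}|\hat\gamma_h-\gamma_h|$ is typically of order $pT^{-1/2}$. Tapered covariance estimators \citep{Wu2009,McMurry2010} can remain consistent in operator norm beyond it, given enough moments \citep{XiaoWu2012}. In FGLS, however, the error in the estimated matrix multiplies $\bu$, which has length of order $T^{1/2}$ and is dependent on that error.

We therefore expand the estimator to degree $\log T$ in the sample autocovariances, and bound every term by one moment inequality (Lemma \ref{lem:moment}). High-order expansions have been used to pass square-root barriers for functionals of Gaussian covariance matrices \citep{Koltchinskii2021}, and sorting terms by their coinciding indices is classical \citep[Ch.~2]{Brillinger2001}. Our inequality differs in that it controls products of growing degree in martingale differences that have only two moments.

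Section 2 contains the results and their proofs. Section 3 discusses the assumptions and iterated estimation. Quoted results and deterministic lemmas are collected in the Appendix.

\section{Main results}

Fix one of the rules [AR] and [LW], and integers $P=P_T\ge1$. Besides [Hann1] and [Hann2], we use the following assumptions.
\begin{description}
\item[{[Main1]}] $f(\omega)>0$ for all $\omega$.
\item[{[Main2]}] $P(\log T)^{12}/T\to0$.
\item[{[Main3]}] $P\|\hat{\bu}-\bu\|_2^2/T\toP0$.
\end{description}
OLS residuals satisfy $\E\|\hat{\bu}-\bu\|_2^2\le d\|f\|_\infty$, so for them (\ref{eq:threshold}) implies [Main3].

Our conclusions are unaffected by rescaling, so we assume that $\sigma=1$ and $\sum_i|\theta_i|=1$. Then $\|\Si\|_\op\le1$. Constants $C$ do not depend on $T$ or on the design. Put
\[
q=\log T,\qquad\nu=\frac{2P+1}{T},\qquad\eta=(\nu q^{12})^{1/13},\qquad\delta=\frac{\eta^2}{q^2}.
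\]
Then $\nu=\eta\delta^6$, and [Main2] says that $\eta\to0$. We take $T$ so large that $q\ge2$ and $\eta\le1$.

We regard $\ga$ and $\hat{\ga}$ as vectors indexed by $\mathcal{H}=\{0,\dots,P\}$. For $\De\in\mathbb{C}^{\mathcal{H}}$, define
\[
\|\De\|_\spn=\sup_\omega\Big|\sum_{|h|\le P}\Delta_{|h|}e^{\iota h\omega}\Big|,\qquad
\|\De\|_\tau^2=\sum_{h\in\mathcal{H}}\frac{|\Delta_h|^2}{\tau_h},
\]
where $2\tau_h=(P+1)^{-1}+\sum_{a-b=h}|\theta_a\theta_b|$. Since $\sum_h\tau_h\le1$,
\begin{equation}
\|\Ga_P(\De)\|_\op\le\|\De\|_\spn\le2\|\De\|_1\le2\|\De\|_\tau.\label{eq:norms}
\end{equation}

The main part of $\hat{\ga}-\ga$ is the vector $\bw$ with entries
\[
w_h=\frac1T\sum_{\substack{t,t'\in[T]\\t-t'=h}}\ \sum_{n\ne n'}\theta_{t-n}\theta_{t'-n'}E_nE_{n'}.
\]
To analyze it, let $\mu_n=T^{-1}\sum_{t\in[T]}|\theta_{t-n}|$, discard the indices with $\mu_n=0$, and set
\[
Q(n,n')=\frac{1}{T^2\mu_n\mu_{n'}}\sum_{\substack{t,t'\in[T]\\|t-t'|\le P}}|\theta_{t-n}\theta_{t'-n'}|.
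\]
For white noise, $\mu$ is uniform on $[T]$ and $Q$ is the indicator of $|n-n'|\le P$. In general,
\begin{equation}
\sum_n\mu_n=1,\qquad\mu_n\le\frac1T,\qquad0\le Q\le1,\qquad\sum_{n,n'}\mu_n\mu_{n'}Q(n,n')\le\nu.\label{eq:mu}
\end{equation}
All series in the $E_n$ below converge absolutely, almost surely. When bounding their moments, we restrict the indices to a finite range and then apply Fatou's lemma.

\begin{lem}\label{lem:decomp}
Assume {\rm[Hann1]}, {\rm[Hann2]}, and {\rm[Main2]}. Then $\|\bw\|_\spn=o_\Pp(1/q)$. Moreover, there are random variables $\zeta_T=o_\Pp(1)$ and $\zeta_T'=O_\Pp(1)$ such that, simultaneously for all $\hat{\bu}\in\mathbb{R}^T$,
\[
\|\hat{\ga}-\ga-\bw\|_\tau\le\zeta_T+\zeta_T'(x^{1/2}+x),\qquad\text{where }x=P\|\hat{\bu}-\bu\|_2^2/T.
\]
\end{lem}

\begin{proof}
The trigonometric polynomial associated with $\bw$ is $w(\omega)=2\sum_{n'<n}\varphi_{nn'}(\omega)E_nE_{n'}$, where
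\[
\varphi_{nn'}(\omega)=\frac1T\sum_{\substack{t,t'\in[T]\\|t-t'|\le P}}\theta_{t-n}\theta_{t'-n'}\cos((t-t')\omega).
\]
Since $|\varphi_{nn'}|\le T\mu_n\mu_{n'}Q(n,n')$, (\ref{eq:mu}) gives $\sum_{n,n'}\|\varphi_{nn'}\|_\infty^2\le\nu$. Apply Lemma \ref{lem:type} in $L^q(\mathrm{d}\omega/2\pi)$ to the sum over $n$, and then to the sum over $n'$. This gives $\E\|w\|_{L^q}^2\le4q^2\nu$. By Bernstein's inequality, $|w|\ge\|\bw\|_\spn/2$ on an interval of length $1/P$. Hence $\|\bw\|_\spn\le2(2\pi P)^{1/q}\|w\|_{L^q}=O_\Pp(q\nu^{1/2})=o_\Pp(1/q)$.

Let $\ga^u$ be the sample autocovariances of $\bu$ itself, and let $\ro'=\ga^u-\ga-\bw$. Then
\[
\rho_h'=\sum_{a-b=h}\theta_a\theta_b(S_{ab}-1),\qquad S_{ab}=\frac1T\sum_{n:\,n+a,\,n+b\in[T]}E_n^2.
\]
The Cauchy--Schwarz inequality gives $\|\ro'\|_\tau^2\le2\sum_{a,b}|\theta_a\theta_b|(S_{ab}-1)^2$. For fixed $a,b$, we have $S_{ab}\toP1$, by the weak law for the uniformly integrable martingale differences $E_n^2-1$. Also $(S_{ab}-1)^2\le(1+S_{aa})(1+S_{bb})$. So the terms of the last sum with $\max(|a|,|b|)>A$ total at most
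\[
2\sum_{|a|>A}|\theta_a|(1+S_{aa})\cdot\sum_b|\theta_b|(1+S_{bb}).
\]
These two sums have means $2\sum_{|a|>A}|\theta_a|$ and $2$. Letting $T\to\infty$ and then $A\to\infty$ shows that $\zeta_T=\|\ro'\|_\tau\toP0$. By (\ref{eq:norms}), it follows that $\|\Ga_P(\ga^u)\|_\op=O_\Pp(1)$.

Finally, extend $\bu$ and $\mathbf{r}=\hat{\bu}-\bu$ by zero to $\mathbb{Z}$, and let $B$ be the shift on $\ell^2(\mathbb{Z})$. Then
\[
T(\hat\gamma_h-\gamma_h^u)=\langle B^h\bu,\mathbf{r}\rangle+\langle B^{-h}\bu,\mathbf{r}\rangle+\langle B^h\mathbf{r},\mathbf{r}\rangle.
\]
Each of the families $\{B^{\pm h}\bu\}_{h\in\mathcal{H}}$ has Gram matrix $T\Ga_P(\ga^u)$. Therefore $\sum_h\langle B^{\pm h}\bu,\mathbf{r}\rangle^2\le T\|\Ga_P(\ga^u)\|_\op\|\mathbf{r}\|_2^2$. Using $1/\tau_h\le2(P+1)$, we obtain
\[
\|\hat{\ga}-\ga^u\|_\tau^2\le24\left(\|\Ga_P(\ga^u)\|_\op\,x+x^2\right).\qedhere
\]
\end{proof}

Products of the $w_h$ need not be integrable, so we work on a good event. Put $V_n=\mu_nE_n^2$. Call $n$ \emph{large} if $V_n>\delta^2$, and \emph{small} otherwise. Define
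\[
\Omega=\Big\{\sum_nV_n\le1/\eta\Big\}\cap\left\{Q(n,n')\le\delta^2\text{ for all distinct large }n,n'\right\}.
\]
Given $\mathcal{F}_{n-1}$, the index $n$ is large with probability at most $\mu_n/\delta^2$. Thus, by (\ref{eq:mu}),
\begin{equation}
\Pp(\Omega^c)\le\eta+\delta^{-4}\sum_{n,n'}\mu_n\mu_{n'}\mathbf{1}\{Q(n,n')>\delta^2\}\le\eta+\nu\delta^{-6}=2\eta.\label{eq:Omega}
\end{equation}

\begin{lem}\label{lem:moment}
Assume {\rm[Hann1]}, and let $k\ge1$. Let $\|\cdot\|$ be the $\ell^q$ norm on $\mathbb{R}^{P+1}$. Suppose that the non-random vectors $\ps(t,\bh)\in\mathbb{R}^{P+1}$ satisfy $\sum_{t\in[T]}\|\ps(t,\bh)\|^2\le1$ for each $\bh\in\mathcal{H}^k$. Then
\begin{equation}
\E\Big[\mathbf{1}_\Omega\Big\|\sum_{\bh\in\mathcal{H}^k}\sum_{t\in[T]}\ps(t,\bh)\,U_t\,w_{h_1}\cdots w_{h_k}\Big\|^2\Big]\le q\left(\frac{216\,\eta k^2}{q^2}\right)^{2k}.\label{eq:moment}
\end{equation}
\end{lem}

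\begin{proof}
\emph{Step 1: expansion.} For $\bt=(t_0,\dots,t_{2k})$, put $h_l(\bt)=t_{2l-1}-t_{2l}$, $l\in[k]$. Let $\mathcal{T}$ be the set of $\bt\in[T]^{2k+1}$ with $\bh(\bt)\in\mathcal{H}^k$. The sum in (\ref{eq:moment}) equals $\sum_{\bn}\mathbf{A}(\bn)E_{n_0}\cdots E_{n_{2k}}$, taken over those $\bn$ with $n_{2l-1}\ne n_{2l}$ for all $l$, where
\[
\mathbf{A}(\bn)=T^{-k}\sum_{\bt\in\mathcal{T}}\ps(t_0,\bh(\bt))\prod_{i=0}^{2k}\theta_{t_i-n_i}.
\]
Set $H(\bn)=\sum_{\bt\in\mathcal{T}}\|\ps(t_0,\bh(\bt))\|^2\prod_i|\theta_{t_i-n_i}|$. By the Cauchy--Schwarz inequality and the definitions of $\mu$ and $Q$,
\begin{equation}
\|\mathbf{A}(\bn)\|^2\le T\,H(\bn)\prod_{i=0}^{2k}\mu_{n_i}\prod_{l=1}^kQ(n_{2l-1},n_{2l}).\label{eq:A}
\end{equation}

Let $m_1<\dots<m_N$ be the distinct entries of $\bn$. Then $n_i=m_{\chi(i)}$ for a surjection $\chi:\{0,\dots,2k\}\to[N]$. Let $b_j=|\chi^{-1}(j)|$. The $k$ pairs $\{\chi(2l-1),\chi(2l)\}$ are the edges of a multigraph on $[N]$ without loops. Label each vertex $j$ with $b_j\ge2$ as large or small, according to the status of $m_j$. Vertices with $b_j=1$ receive no label. A \emph{pattern} is a map $\chi$ together with such labels. There are at most $(4k+2)^{2k+1}\le(216k^2)^k$ patterns. By Minkowski's inequality, it suffices to show that the contribution $\mathbf{M}$ of one pattern satisfies
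\begin{equation}
\E\left(\mathbf{1}_\Omega\|\mathbf{M}\|^2\right)\le q(\delta/\eta)^{2k}.\label{eq:pattern}
\end{equation}

\emph{Step 2: removal of the innovations.} Fix a pattern. Let $\xi_{j,n}=E_n$ if $b_j=1$. Otherwise, let
\[
\xi_{j,n}=E_n^{b_j}\,\mathbf{1}\{\text{the status of }n\text{ is the label of }j\}\,\mathbf{1}\Big\{\sum_{n'\le n}V_{n'}\le1/\eta\Big\}.
\]
These variables are $\mathcal{F}_n$-measurable. Call an edge \emph{heavy} if both of its ends are labelled large. Let $\mathbf{A}'(\mathbf{m})=\mathbf{A}(\bn)$ if $Q(n_{2l-1},n_{2l})\le\delta^2$ for every heavy edge $l$, and let $\mathbf{A}'(\mathbf{m})=\mathbf{0}$ otherwise. These coefficients are non-random, and on $\Omega$ we have
\[
\mathbf{M}=\sum_{m_1<\dots<m_N}\mathbf{A}'(\mathbf{m})\,\xi_{1,m_1}\cdots\xi_{N,m_N}.
\]

We claim that, for square-integrable $\mathcal{F}_{n-1}$-measurable vectors $\mathbf{B}_n$,
\begin{equation}
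\E\Big\|\sum_n\xi_{j,n}\mathbf{B}_n\Big\|^2\le L_j\sum_n\mu_n^{1-b_j}\E\|\mathbf{B}_n\|^2,\qquad
L_j=\begin{cases}q,&b_j=1,\\ \eta^{1-b_j}\delta^{2b_j-4},&j\text{ small},\\ \eta^{1-b_j},&j\text{ large}.\end{cases}\label{eq:peel}
\end{equation}
For $b_j=1$, this is Lemma \ref{lem:type}. For $b_j\ge2$, the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_n\xi_{j,n}\mathbf{B}_n\Big\|^2\le\Big(\sum_{n:\,\xi_{j,n}\ne0}V_n^{b_j-1}\Big)\sum_n\mu_n^{1-b_j}E_n^2\|\mathbf{B}_n\|^2.
\]
The $V_n$ in the first factor sum to at most $1/\eta$, and each is at most $\delta^2$ if $j$ is small. That factor is therefore at most $L_j$. Since $\E(E_n^2|\mathcal{F}_{n-1})=1$, the claim follows.

Apply (\ref{eq:peel}) successively to the sums over $m_N,m_{N-1},\dots,m_1$. Let $k^*$ be the number of heavy edges. Using (\ref{eq:A}) and $\mu_n\le1/T$, we find that
\begin{equation}
\begin{split}
\E\left(\mathbf{1}_\Omega\|\mathbf{M}\|^2\right)&\le\Big(\prod_jL_j\Big)\sum_{\mathbf{m}}\|\mathbf{A}'(\mathbf{m})\|^2\prod_j\mu_{m_j}^{1-b_j}\\
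&\le\Big(\prod_jL_j\Big)\delta^{2k^*}\,T^{1-N}\sum_{\mathbf{m}\in\mathbb{Z}^N}H(\bn).
\end{split}\label{eq:afterpeel}
\end{equation}

\emph{Step 3: counting.} Let the multigraph have $J$ connected components. In $\sum_{\mathbf{m}}H(\bn)$, substitute $t_i=m_{\chi(i)}+a_i$. The offsets $(a_i)$ carry weights $\prod_i|\theta_{a_i}|$, which sum to one. So it is enough to bound
\[
\sum_{\mathbf{m}\in\mathbb{Z}^N}\mathbf{1}\{\bt\in\mathcal{T}\}\,\|\ps(t_0,\bh(\bt))\|^2
\]
for fixed offsets. Along each of the $N-J$ edges of a spanning forest, the difference of the two $m_j$ has at most $P+1$ admissible values. These differences determine $\bh(\bt)$, and leave only a translation of each component free. A component that does not contain $\chi(0)$ has at most $T$ admissible positions. Translating the component of $\chi(0)$ moves $t_0$ while $\bh(\bt)$ stays fixed. By the hypothesis on $\ps$, the sum over that translation is at most one. Hence
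\[
T^{1-N}\sum_{\mathbf{m}}H(\bn)\le T^{1-N}(P+1)^{N-J}T^{J-1}\le\nu^{N-J}\le\delta^{6(N-J)}.
\]

\emph{Step 4: the exponent of $\delta$.} The powers of $\eta$ in $\prod_jL_j$ contribute at most $\eta^{-2k}$. The rest of our bound for (\ref{eq:afterpeel}) factorizes over components. A component without edges must be the single vertex $\chi(0)$, with multiplicity one, and it contributes $q$.

Consider a component with $N_0$ vertices and $k_0\ge1$ edges, of which $k_0^*$ are heavy. Suppose that $N_1$ of its vertices are not labelled large, and that their multiplicities sum to $b$. Since $q\le\delta^{-2}$, each of these vertices contributes at most $\delta^{2b_j-4}$. So the component contributes at most $\delta^{D}$, where
\[
D=6(N_0-1)+2k_0^*+2b-4N_1.
\]
If it has a large vertex, then $N_1\le N_0-1$ and $b+k_0^*\ge k_0$, whence $D\ge2k_0$. If it has none, then $N_1=N_0\ge2$ and $b\ge2k_0$, whence $D\ge4k_0-2\ge2k_0$. Multiplying over the components proves (\ref{eq:pattern}).
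\end{proof}

We next turn Lemma \ref{lem:moment} into a substitution principle. For $r>0$, let
\[
\mathcal{D}_r=\left\{\De'+\De''\in\mathbb{C}^{\mathcal{H}}:\|\De'\|_1<r,\ \|\De''\|_\spn<r/q\right\}.
\]
Consider non-random holomorphic maps $\F_0,\dots,\F_P:\mathcal{D}_r\to\mathbb{C}^T$ that are real at real arguments, and put $\F_{-1}=\mathbf{0}$. We call this family \emph{$(r,C_0)$-regular} if
\begin{equation}
\sup_{\De\in\mathcal{D}_r}\max_p\|\F_p(\De)\|_2\le C_0,\qquad
\sup_{\|\De\|_1<r}\sum_{p=0}^P\|\F_p(\De)-\F_{p-1}(\De)\|_2\le C_0.\label{eq:regular}
\end{equation}

\begin{lem}\label{lem:plug}
Assume {\rm[Hann1]}, {\rm[Hann2]}, and {\rm[Main2]}. Fix $r,C_0>0$ and a sequence $\epsilon_T\to0$. There are events $\mathcal{A}_T$, with $\Pp(\mathcal{A}_T)\to1$, such that
\[
\E\Big[\mathbf{1}_{\mathcal{A}_T}\sup_{\|\ro\|_\tau\le\epsilon_T}\max_{0\le p\le P}\left|\left(\F_p(\bw+\ro)-\F_p(\mathbf{0})\right)^\top\bu\right|^2\Big]\to0,
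\]
uniformly over all $(r,C_0)$-regular families.
\end{lem}

\begin{proof}
Take $\mathcal{A}_T=\Omega\cap\{e\|\bw\|_\spn<r/q\}$. Its probability tends to one, by (\ref{eq:Omega}) and Lemma \ref{lem:decomp}. Write the Taylor series of $\F_p$ as
\[
\F_p(\De)=\sum_{n\ge0}\sum_{\bh\in\mathcal{H}^n}\ps_p(\bh)\Delta_{h_1}\cdots\Delta_{h_n},\qquad
\ps_p(\bh)=\frac{1}{n!}\partial_{h_1}\cdots\partial_{h_n}\F_p(\mathbf{0}).
\]
Apply Cauchy's formula to $(z_1,\dots,z_n)\mapsto\F_p(\sum_lz_l\mathbf{e}_{h_l})$, where the $\mathbf{e}_h$ are the coordinate vectors, on the polydisc of radius $r/n$. The second bound in (\ref{eq:regular}) gives
\begin{equation}
\sum_{p=0}^P\|\ps_p(\bh)-\ps_{p-1}(\bh)\|_2\le\frac{C_0(n/r)^n}{n!}\le C_0(e/r)^n,\qquad\bh\in\mathcal{H}^n.\label{eq:cauchy}
\end{equation}

Let $K=\lceil q\rceil$, and let $T$ be so large that $e\epsilon_T<r$. On $\mathcal{A}_T$, we have $z(\bw+\ro)\in\mathcal{D}_r$ for all $|z|\le e$. By the first bound in (\ref{eq:regular}), the term of degree $n$ at $\De=\bw+\ro$ has norm at most $C_0e^{-n}$. The terms with $n>K$ thus contribute at most $C_0\|\bu\|_2/T$, which tends to zero in $L^2$.

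Split the remaining non-constant terms according to their degrees $k$ in $\bw$ and $l$ in $\ro$. The $(k,l)$ term, multiplied by $\bu$, is
\[
\binom{k+l}{k}\sum_{\mathbf{j}\in\mathcal{H}^l}\rho_{j_1}\cdots\rho_{j_l}M_p(\mathbf{j}),\qquad
M_p(\mathbf{j})=\sum_{\bh\in\mathcal{H}^k}\ps_p(\mathbf{j},\bh)^\top\bu\;w_{h_1}\cdots w_{h_k}.
\]
Simultaneously for all $\ro$ and $p$, its modulus is at most
\begin{equation}
2^{k+l}\epsilon_T^l\Big(\sum_{\mathbf{j}}\tau_{j_1}\cdots\tau_{j_l}\max_pM_p(\mathbf{j})^2\Big)^{1/2}.\label{eq:kl}
\end{equation}

If $k=0$, then (\ref{eq:cauchy}) and $\|\Si\|_\op\le1$ bound the $L^2$ norm of $\max_p|M_p(\mathbf{j})|$ by $C_0(e/r)^l$. If $k\ge1$, fix $\mathbf{j}$, and let $\ps(t,\bh)\in\mathbb{R}^{P+1}$ list the $t$th entries of $\ps_0(\mathbf{j},\bh),\dots,\ps_P(\mathbf{j},\bh)$. On $\mathbb{R}^{P+1}$, the $\ell^q$ norm lies between the maximum norm and $e$ times that norm. So (\ref{eq:cauchy}) gives
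\[
\Big(\sum_t\|\ps(t,\bh)\|^2\Big)^{1/2}\le eC_0(e/r)^{k+l},
\]
and Lemma \ref{lem:moment} bounds the $L^2$ norm of $\mathbf{1}_\Omega\max_p|M_p(\mathbf{j})|$.

Recall that $\sum_h\tau_h\le1$. On $\mathcal{A}_T$, the $L^2$ norms of the quantities (\ref{eq:kl}) therefore sum to at most
\[
C\sum_{l\ge1}(C\epsilon_T)^l+Cq^{1/2}\sum_{l\ge0}(C\epsilon_T)^l\sum_{k=1}^K\left(\frac{C\eta k^2}{q^2}\right)^k.
\]
As $K\le2q$, the sum over $k$ is at most $C\eta q^{-2}\sum_{k\ge1}k^2(4C\eta)^{k-1}=O(\eta q^{-2})$. The whole expression tends to zero.
\end{proof}

From here on, $\X=\X_T$ is any sequence of designs of full column rank, and $\al=\al_T\ne\mathbf{0}$ is any non-random sequence of contrasts. Errors are measured in units of the standard deviation $s$ of the BLUE of $\al^\top\be$, given by
\[
s^2=\al^\top\left(\X^\top\Si^{-1}\X\right)^{-1}\al.
\]

\begin{thm}\label{thm:main}
Under {\rm[Hann1]}, {\rm[Hann2]}, and {\rm[Main1]--[Main3]}, we have $\max_{p\le P}\|\hat f_p-f_p\|_\infty\toP0$. All of the FGLS estimators of order $p\le P$ exist with probability tending to one, and
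\begin{equation}
\max_{0\le p\le P}s^{-1}\left|\al^\top\left[\tilde{\be}(\hat f_p)-\tilde{\be}(f_p)\right]\right|\toP0.\label{eq:main}
\end{equation}
The same holds with $\bar{\be}$ in place of $\tilde{\be}$.
\end{thm}

\begin{proof}
Let $\Z=\X(\X^\top\X)^{-1/2}$ and $\mathbf{b}=s^{-1}(\X^\top\X)^{-1/2}\al$. Then $\Z$ has orthonormal columns and $\|\mathbf{b}\|_2^2\le1/\min f$. With $\W=\La(g)^{-1}$,
\begin{equation}
s^{-1}\al^\top\left[\tilde{\be}(g)-\be\right]=\Psi(g)^\top\bu,\qquad\Psi(g)=\W\Z\left(\Z^\top\W\Z\right)^{-1}\mathbf{b}.\label{eq:Psi}
\end{equation}

Take $r$, $C_1$, and $\mathcal{G}$ from Lemma \ref{lem:rules}. For $g\in\mathcal{G}$, the matrix $\La(g)$ has norm at most $C_1$ and Hermitian part at least $C_1^{-1}\mathbf{I}$. Hence $\|\W\|_\op\le C_1$, the Hermitian part of $\W$ is at least $C_1^{-3}\mathbf{I}$, and $\|(\Z^\top\W\Z)^{-1}\|_\op\le C_1^3$. By the resolvent identity,
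\begin{equation}
\|\Psi(g)\|_2\le C,\qquad\|\Psi(g)-\Psi(g')\|_2\le C\|g-g'\|_\infty,\qquad g,g'\in\mathcal{G}.\label{eq:Lip}
\end{equation}
Lemma \ref{lem:rules} now shows that the family $\F_p(\De)=\Psi(\Phi_p(\ga+\De))$ is $(r,C_0)$-regular, with $C_0$ independent of $T$, $\X$, and $\al$.

By Lemma \ref{lem:decomp} and [Main3], $\hat{\ga}=\ga+\bw+\ro$, where $\Pp(\|\ro\|_\tau>\epsilon_T)\to0$ for some $\epsilon_T\to0$. Thus, for each fixed $\epsilon\in(0,1)$, we have $\hat{\ga}-\ga\in\mathcal{D}_{\epsilon r}$ with probability tending to one. On that event every $\hat f_p$ lies in $\mathcal{G}$, and the Schwarz lemma gives $\|\hat f_p-f_p\|_\infty\le2C_1\epsilon$. Lemma \ref{lem:plug} yields (\ref{eq:main}).

The matrix $\La^\circ(g)$ is also symmetric and linear in $g$, and it obeys the same bounds. So the proof applies to $\bar{\be}$ and to its weight vector, which we denote by $\Psi^\circ(g)$.
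\end{proof}

Let $\ell_T=\max_t\mathbf{x}_t^\top(\X^\top\X)^{-1}\mathbf{x}_t$ be the largest leverage. The Grenander conditions imply that $\ell_T\to0$.

\begin{thm}\label{thm:eff}
Assume {\rm[Hann1]}, {\rm[Hann2]}, and {\rm[Main1]--[Main3]}. Let $\hat p\le P$ be any random order with $\hat p\toP\infty$. Then
\begin{equation}
s^{-1}\al^\top\left[\tilde{\be}(\hat f_{\hat p})-\tilde{\be}(f)\right]\toP0.\label{eq:eff}
\end{equation}
If also $\ell_T\to0$, then (\ref{eq:eff}) holds with $\bar{\be}(\hat f_{\hat p})$ in place of $\tilde{\be}(\hat f_{\hat p})$. In that case, if $\hat{\be}$ is either of these two estimators,
\[
\hat s^{-1}\al^\top(\hat{\be}-\be)\overset{\mathcal{L}}{\longrightarrow}\mathrm{N}(0,1),\qquad
\hat s^2=\al^\top\left(\X^\top\La(\hat f_{\hat p})^{-1}\X\right)^{-1}\al.
\]
\end{thm}

\begin{proof}
By (\ref{eq:Lip}) and Lemma \ref{lem:rules}(c), the $L^2$ norm of $\sup_{p\ge p_0}|(\Psi(f_p)-\Psi(f))^\top\bu|$ is at most $C\sum_{p>p_0}\|f_p-f_{p-1}\|_\infty$. This tends to zero as $p_0\to\infty$, uniformly in $T$. Together with Theorem \ref{thm:main}, it proves (\ref{eq:eff}). The same argument shows that $s^{-1}\al^\top[\bar{\be}(\hat f_{\hat p})-\bar{\be}(f)]\toP0$.

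Now let $\ell_T\to0$. For a unit vector $\mathbf{a}\in\mathbb{R}^d$, put $\mathbf{z}=\Si^{-1}\Z\mathbf{a}$. Lemma \ref{lem:dom} bounds the absolute row sums of $\Si^{-1}$, so $\|\mathbf{z}\|_2\le C$ and $\max_t|z_t|\le C\ell_T^{1/2}$. The cyclic and the truncated shifts by $h$ differ by a partial permutation matrix with at most $|h|$ non-zero entries. Consequently,
\[
\|(\La^\circ(f)-\Si)\mathbf{z}\|_2\le C\sum_h|\gamma_h|\min\left\{1,(|h|\ell_T)^{1/2}\right\}\to0.
\]
Hence $\|(\La^\circ(f)^{-1}-\Si^{-1})\Z\|_\op\to0$, and so $\|\Psi^\circ(f)-\Psi(f)\|_2\to0$. This gives the frequency-domain form of (\ref{eq:eff}).

Finally, $\Psi(f)^\top\bu=\sum_nc_nE_n$, with $\sum_nc_n^2=1$ and $\sup_n|c_n|\le C\ell_T^{1/2}$. Discard a tail of vanishing variance, to make the sum finite. The conditional variances are non-random, and [Hann2] gives the Lindeberg condition. The martingale central limit theorem \citep[Cor.~3.1]{Hall1980} yields the limit $\mathrm{N}(0,1)$. The ratio $\hat s^2/s^2$ lies between the minimum and the maximum of $\hat f_{\hat p}/f$, and so tends to one in probability.
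\end{proof}

We turn to the necessity of (\ref{eq:threshold}). Regression on $d$ adjacent Fourier frequencies removes a band of width about $d/T$ from the residual spectrum. An estimator with about $T/d$ lags starts to resolve this gap, and so gives too much weight to the frequencies beside it.

\begin{thm}\label{thm:lower}
Let the $U_t$ be independent $\mathrm{N}(0,1)$ variables, and use OLS residuals. Suppose that $P\to\infty$, that {\rm[Main2]} holds, and that $\liminf Pd_T/T>0$. Then there are designs with at most $d_T$ columns and $\ell_T\to0$, and contrasts $\al$, such that
\[
s^{-1}\al^\top\left[\tilde{\be}(\hat f_P)-\be\right]=G_T+o_\Pp(1),
\]
where $G_T$ is centered normal and $\liminf\operatorname{var}(G_T)>1$. The same holds for $\bar{\be}(\hat f_P)$.
\end{thm}

\begin{proof}
Fix a small $\epsilon>0$. The constants in $O(\cdot)$ below do not depend on $\epsilon$. Let $J=\lfloor\epsilon T/P\rfloor$, $L=\lfloor T/4\rfloor$, and $\omega_j=2\pi j/T$. Note that $J\to\infty$ and $J=o(T)$. Let $\mathbf{c}_j$ and $\mathbf{s}_j$ have entries $(2/T)^{1/2}\cos(t\omega_j)$ and $(2/T)^{1/2}\sin(t\omega_j)$, and put
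\[
\mathbf{z}_\pm=2^{-1/2}(\mathbf{c}_{J+1}\pm\mathbf{c}_L).
\]
Let the columns of $\X$ be the normalized constant vector, the $\mathbf{c}_j$ and $\mathbf{s}_j$ for $j\in[J]$, and $\mathbf{z}_+$. For large $T$ they are orthonormal, their number is $d=2J+2\le d_T$, and $\ell_T\le(2J+5)/T\to0$. Let $\al$ select the coefficient of $\mathbf{z}_+$, so that $s=1$. The unit vector $\mathbf{z}_-$ is orthogonal to all of the columns.

Put $\bm{\Pi}=\X\X^\top$, and let $\mathbf{N}_h$ be the $T\times T$ truncated shift by $h$. Then
\[
\hat\gamma_h-\gamma_h^u=T^{-1}\bu^\top(\bm{\Pi}\mathbf{N}_h\bm{\Pi}-\bm{\Pi}\mathbf{N}_h-\mathbf{N}_h\bm{\Pi})\bu.
\]
This has variance at most $18d/T^2$ and mean $-m_h$, where, uniformly in $h\le P$,
\begin{equation}
m_h=\frac{\operatorname{tr}(\bm{\Pi}\mathbf{N}_h)}{T}=\frac{T-h}{T^2}\sum_{|j|\le J}\cos(h\omega_j)+O(1/T)=\frac{2\epsilon}{P}\left(1+O(\epsilon^2)+o(1)\right).\label{eq:m}
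\end{equation}
Thus $\|\mathbf{m}\|_1=O(\epsilon)$ and $\E\|\hat{\ga}-\ga^u+\mathbf{m}\|_\tau^2=O(P^2d/T^2)\to0$. By Lemma \ref{lem:decomp} with $x=0$, we get $\hat{\ga}=\ga-\mathbf{m}+\bw+\ro$, where $\|\ro\|_\tau\toP0$.

Take $\F_p$ from the proof of Theorem \ref{thm:main}. For small $\epsilon$, the maps $\De\mapsto\F_p(\De-\mathbf{m})$ are $(r/2,C_0)$-regular. Lemma \ref{lem:plug} then gives the asserted representation, with $G_T=\Psi(g)^\top\bu$ and $g=\Phi_P(\ga-\mathbf{m})$.

It remains to bound $\operatorname{var}(G_T)=\|\Psi(g)\|_2^2$ from below. For [AR], let $\kappa$ be the indicator of $[-1,1]$. For either rule, put
\[
M(\omega)=\sum_{|h|\le P}\kappa\left(\frac{h}{P+1}\right)m_{|h|}e^{\iota h\omega}.
\]
Then $\|M\|_\infty=O(\epsilon)$, and $g=1-M+O(\epsilon^2)$ uniformly. For [LW], this holds without the error term. For [AR], it follows from the Neumann expansion $(\mathbf{I}-\Ga_P(\mathbf{m}))^{-1}\mathbf{e}_0=\mathbf{e}_0+\mathbf{m}+O(\epsilon^2)$ in $\ell^1$. Therefore $\La(g)^{-1}=\mathbf{I}+\La(M)+O(\epsilon^2)$, and
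\[
\Psi(g)=\mathbf{z}_++(\mathbf{I}-\bm{\Pi})\La(M)\mathbf{z}_++O(\epsilon^2).
\]
The same expansion holds for $\Psi^\circ$ and $\La^\circ$.

We have $\mathbf{z}_-^\top\La^\circ(M)\mathbf{z}_+=[M(\omega_{J+1})-M(\omega_L)]/2$. Replacing $\La^\circ$ by $\La$ changes this by $O(\sum_hh|m_h|/T)=o(1)$. By (\ref{eq:m}), $M(\omega_{J+1})=2\epsilon\int\kappa+O(\epsilon^3)+o(1)$. Since $\omega_L\to\pi/2$, summation by parts and (\ref{eq:m}) give $M(\omega_L)=O(\epsilon^3)+o(1)$. In both domains, then,
\[
\mathbf{z}_-^\top\Psi(g)=\epsilon\int\kappa+O(\epsilon^2)+o(1),
\]
while $\mathbf{z}_+^\top\Psi(g)=1$ by (\ref{eq:Psi}). As $\int\kappa>0$, a sufficiently small $\epsilon$ gives $\liminf\|\Psi(g)\|_2^2>1$.
\end{proof}

\begin{cor}\label{cor:iff}
Use OLS residuals, and let $P\to\infty$ with $P<T$. Suppose that either {\rm[Main2]} holds or $d_T/(\log T)^{12}\to\infty$. Then the following are equivalent.
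\begin{enumerate}
\item[(i)] Relation (\ref{eq:eff}) holds for all errors that satisfy {\rm[Hann1]}, {\rm[Hann2]}, and {\rm[Main1]}, all designs with at most $d_T$ columns, all contrasts, and all orders $\hat p\le P$ with $\hat p\toP\infty$.
\item[(ii)] $Pd_T/T\to0$.
\end{enumerate}
\end{cor}

\begin{proof}
In either case, (ii) implies [Main2] and [Main3], so Theorem \ref{thm:eff} gives (i). If (ii) fails, pass to a subsequence along which $Pd_T/T$ is bounded away from zero. Under [Main2], Theorem \ref{thm:lower} contradicts (i), because the standardized BLUE is exactly $\mathrm{N}(0,1)$ there. In the other case, apply that theorem to the order $\min\{P,\lceil\max(T/d_T,T^{1/2})\rceil\}$, which meets its hypotheses.
\end{proof}

\section{Discussions and remarks}

\subsection{Notes regarding the assumptions}

The moment and dependence assumptions are those that \citet{Hannan1973} used for a non-random working SDF. We add only [Main1], which \citet{Nguyen2019} also assumes. Theorem \ref{thm:main} does not require $p\to\infty$. It therefore also covers misspecified fits of fixed order, whose infeasible counterpart is $\tilde{\be}(f_p)$.

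We do not claim that the logarithmic factor in [Main2] is needed. In particular, for fixed $d$ we have not decided whether $P=o(T)$ suffices. Our AR results concern the Yule--Walker fit. The least squares AR fit of \citet{Amemiya1973} is not a function of $\hat{\ga}$ alone, and is not covered. Neither are long-memory errors, nor the alternative mixing assumption of \citet{Hannan1973}.

\subsection{Iterated feasible generalized least squares}

It is common to recompute the residuals from the FGLS fit and to repeat the procedure. The supremum over $\ro$ in Lemma \ref{lem:plug} allows this, with any stopping rule.

\begin{cor}
Assume {\rm[Hann1]}, {\rm[Hann2]}, {\rm[Main1]}, {\rm[Main2]}, and (\ref{eq:threshold}). Starting from OLS, carry out any finite and possibly random number of FGLS steps, with arbitrary orders not exceeding $P$. The resulting residuals satisfy {\rm[Main3]}. Hence Theorems \ref{thm:main} and \ref{thm:eff} apply to the iterated estimators.
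\end{cor}

\begin{proof}
Let $x_T=(Pd/T)^{1/2}$ and $\mathcal{B}=\{\hat{\bu}:P\|\hat{\bu}-\bu\|_2^2/T\le x_T\}$. With probability tending to one, the OLS residuals lie in $\mathcal{B}$. By Lemma \ref{lem:decomp}, there is a sequence $\epsilon_T\to0$ such that, with probability tending to one, every $\hat{\bu}\in\mathcal{B}$ has $\|\hat{\ga}-\ga-\bw\|_\tau\le\epsilon_T$.

Apply Lemma \ref{lem:plug} with $\mathbf{b}$ in the definition of $\Psi$ equal to each of the $d$ coordinate vectors, and add the results. Since (\ref{eq:regular}) gives $\E\max_p|\F_p(\mathbf{0})^\top\bu|^2\le C$, we obtain
\[
\E\Big[\mathbf{1}_{\mathcal{A}_T}\sup_{\|\ro\|_\tau\le\epsilon_T}\max_{p\le P}\left\|\X\left[\tilde{\be}(\Phi_p(\ga+\bw+\ro))-\be\right]\right\|_2^2\Big]\le Cd,
\]
and likewise for $\bar{\be}$. Now $d=o(x_TT/P)$. By Markov's inequality, there is thus a single event, of probability tending to one, on which every FGLS step maps $\mathcal{B}$ into itself.
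\end{proof}

\subsection{Stochastic regressors}

Convergence along every sequence of designs is the same as convergence uniformly over designs. Suppose that $\X$ is random, has full column rank, and is independent of $\{E_t\}$. By conditioning on $\X$, relations (\ref{eq:main}) and (\ref{eq:eff}) remain valid for OLS residuals, with (\ref{eq:threshold}) in place of [Main3]. The regressors need not be stationary or have any moments.

\section*{Appendix}

Lemmas \ref{lem:type}--\ref{lem:GS} are known, and their sources are listed at the end. Lemmas \ref{lem:dom} and \ref{lem:rules} supply the deterministic bounds that were used in Section 2.

\begin{lem}\label{lem:type}
Let $q\ge2$, and let $\{D_n\}$ be a finite square-integrable martingale difference sequence with values in a real separable $L^q$ space. Then $\E\|\sum_nD_n\|_q^2\le(q-1)\sum_n\E\|D_n\|_q^2$.
\end{lem}

\begin{lem}\label{lem:Baxter}
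If $\sum_h|\gamma_h|<\infty$ and $f>0$, then the partial autocorrelations $\phi_p\in(-1,1)$ satisfy $\sum_{p\ge1}|\phi_p|<\infty$.
\end{lem}

\begin{lem}\label{lem:GS}
Let $\mathbf{B}=(B_{ij})_{0\le i,j\le p}$ be the inverse of a complex symmetric Toeplitz matrix, and let $\bv=\mathbf{B}\mathbf{e}_0$. If $v_0\ne0$, then $B(z,z')=\sum_{i,j}B_{ij}z^i(z')^j$ satisfies
\[
v_0(1-zz')B(z,z')=v(z)v(z')-(zz')^{p+1}v(1/z)v(1/z').
\]
\end{lem}

\begin{lem}\label{lem:dom}
Assume {\rm[Hann1]} and {\rm[Main1]}. Let $\mathbf{G}_p$ be $\Ga_p(\ga)^{-1}$ padded with zeros, and let $\mathbf{G}_{-1}=\mathbf{0}$. There is a summable sequence $(\lambda_h)_{h\in\mathbb{Z}}$ such that
\[
\sum_{p\ge0}|G_p(i,j)-G_{p-1}(i,j)|\le\lambda_{i-j},\qquad i,j\ge0.
\]
Moreover, for $\bv=\mathbf{G}_p\mathbf{e}_0$, both $v_0$ and $\min_{|z|=1}|v(z)|$ are bounded away from zero, uniformly in $p$.
\end{lem}

\begin{proof}
Let $a^{(p)}(z)=\sum_{i=0}^pa_i^{(p)}z^i$, with $a_0^{(p)}=1$, be the prediction error filter of order $p$. Let $\varsigma_p^2$ be its error variance, and set $a_i^{(p)}=0$ outside $0\le i\le p$. The Durbin--Levinson recursion reads
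\[
a^{(p)}(z)=a^{(p-1)}(z)-\phi_pz^pa^{(p-1)}(1/z),\qquad\varsigma_p^2=(1-\phi_p^2)\varsigma_{p-1}^2.
\]
By Lemma \ref{lem:Baxter}, $\varsigma_p^2$ decreases to some $\varsigma^2>0$. The recursion also gives $\sum_i|a_i^{(p)}|\le\prod_j(1+|\phi_j|)<\infty$, and $|a^{(p)}(z)|\ge\prod_j(1-|\phi_j|)>0$ for $|z|=1$. Since $v(z)=a^{(p)}(z)/\varsigma_p^2$, the second assertion follows.

Next, $\sum_{p\ge1}\sum_i|a_i^{(p)}-a_i^{(p-1)}|\le C\sum_p|\phi_p|$. Hence $a_i^*=\sup_p|a_i^{(p)}|$ is summable. The Cholesky factorization of $\Ga_p(\ga)^{-1}$ gives
\[
G_p(i,j)-G_{p-1}(i,j)=\varsigma_p^{-2}a_{p-i}^{(p)}a_{p-j}^{(p)}.
\]
We may therefore take $\lambda_h=\varsigma^{-2}\sum_ia_i^*a_{i+h}^*$.
\end{proof}

\begin{lem}\label{lem:rules}
Assume {\rm[Hann1]} and {\rm[Main1]}. There are constants $r,C_1>0$, depending only on $f$ and the rule, with the following properties for all $T\ge8$ and $P<T$. Let $\mathcal{G}$ be the set of even continuous complex functions $g$ with $\operatorname{Re}g>1/C_1$ and $|g|<C_1$.
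\begin{enumerate}
\item[(a)] For $p\le P$, the map $\De\mapsto\Phi_p(\ga+\De)$ is holomorphic from $\mathcal{D}_r$ into $\mathcal{G}$.
\item[(b)] If $\|\De\|_1<r$, then $\sum_{p=1}^P\|\Phi_p(\ga+\De)-\Phi_{p-1}(\ga+\De)\|_\infty\le C_1$.
\item[(c)] We have $f,f_p\in\mathcal{G}$ for all $p$, $\sum_{p\ge1}\|f_p-f_{p-1}\|_\infty<\infty$, and $\|f_p-f\|_\infty\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $3r<\min f/2$, and note that $\|\De\|_\spn<3r$ on $\mathcal{D}_r$.

Under [LW], $\Phi_p$ acts on Fourier series by convolution with a non-negative kernel of total mass one. So $\min f\le f_p\le\max f$ and $\|\Phi_p(\De)\|_\infty<3r$, which gives (a). For each $h$, the weight $\kappa(h/(p+1))\in[0,1]$ is monotone in $p$. The sum in (b) is therefore at most $2\|\ga+\De\|_1$.

Under [AR], (\ref{eq:norms}) shows that $\Ga_p(\ga+\De)$ has an inverse of norm at most $2/\min f$ on $\mathcal{D}_r$. So $\bv_p(\De)=\Ga_p(\ga+\De)^{-1}\mathbf{e}_0$ is holomorphic there. First let $\|\De\|_1<r$, where $4r\|\lambda\|_1<1$. After padding with zeros,
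\[
\bv_p(\De)=\sum_{n\ge0}\left(-\mathbf{G}_p\Ga_P(\De)\right)^n\mathbf{G}_p\mathbf{e}_0.
\]
Write each of the $n+1$ factors $\mathbf{G}_p$ as $\sum_{m\le p}(\mathbf{G}_m-\mathbf{G}_{m-1})$. Every resulting product enters exactly one increment $\bv_p-\bv_{p-1}$, namely the one for which $p$ is its largest index. Lemma \ref{lem:dom} then gives
\begin{equation}
\sum_{p=0}^P\|\bv_p(\De)-\bv_{p-1}(\De)\|_1\le\sum_{n\ge0}\|\lambda\|_1^{n+1}(2r)^n\le2\|\lambda\|_1,\label{eq:TV}
\end{equation}
where $\bv_{-1}=\mathbf{0}$. Omitting the term $n=0$ gives $\|\bv_p(\De)-\bv_p(\mathbf{0})\|_1\le Cr$. For small $r$, the numerator and the denominator in [AR] are thus bounded and bounded away from zero. Hence (\ref{eq:TV}) implies (b).

Now let $\De=\De'+\De''$, as in the definition of $\mathcal{D}_r$. Put $\mathbf{B}=\Ga_p(\ga+\De')^{-1}$, $\bv=\bv_p(\De')$, and $\tilde{\bv}=\bv_p(\De)$. By Lemma \ref{lem:GS} and the preceding bounds,
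\[
|B(z,z')|\le C\min\left\{p+1,|1-zz'|^{-1}\right\},\qquad|z|=|z'|=1.
\]
The identity $\tilde{\bv}-\bv=-\mathbf{B}\Ga_p(\De'')\tilde{\bv}$ can be written as
\[
\tilde v(z)-v(z)=-\frac1{2\pi}\int_{-\pi}^\pi B(z,e^{-\iota\omega})\Big(\sum_{|h|\le P}\Delta''_{|h|}e^{\iota h\omega}\Big)\tilde v(e^{\iota\omega})\,\mathrm{d}\omega.
\]
Taking suprema over the unit circle, we obtain
\[
\|\tilde v-v\|_\infty\le Cq\|\De''\|_\spn\|\tilde v\|_\infty\le Cr\|\tilde v\|_\infty.
\]
For small $r$, it follows that $\tilde v$ is uniformly within $Cr$ of the polynomial of $\bv_p(\mathbf{0})$. The same is then true of their constant terms. So $\|\Phi_p(\ga+\De)-f_p\|_\infty\le Cr$. By Lemma \ref{lem:dom}, the $f_p$ are uniformly bounded and bounded away from zero, and (a) follows after a further reduction of $r$.

For either rule, (b) with $\De=\mathbf{0}$ and arbitrary $P$ shows that $\sum_p\|f_p-f_{p-1}\|_\infty<\infty$. Each Fourier coefficient of $f_p$ converges to that of $f$; under [AR] they agree up to lag $p$. The uniform limit of $f_p$ is therefore $f$. Enlarging $C_1$ if necessary gives (c).
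\end{proof}

Lemma \ref{lem:type} follows from Propositions 2.1 and 2.5 of \citet{Pinelis1994}. Lemma \ref{lem:Baxter} is due to \citet{Baxter1961}; see also \citet[Ch.~5]{Simon2005}. Lemma \ref{lem:GS} is the generating function form of the inversion formula of \citet{Gohberg1972}. The Durbin--Levinson recursion can be found in \citet[Sec.~5.2]{Brockwell1991}. The use of Cholesky factors to bound the inverse covariance matrix in Lemma \ref{lem:dom} follows \citet{Cheng2015} and \citet[Cor.~1]{Nguyen2019}.

\end{document}
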